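\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\title{Diffusion Matches the Markov Random Field Classifier\\ on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heat diffusion serves in node classification as a tractable substitute for inference in a discrete Markov random field, the Potts model. We prove that this substitution costs only a constant factor in the number of seeds, provided the heat flows along random clusters of the graph. On every weighted graph and for any number of labels, a linear diffusion algorithm with $O(s)$ random seeds comes within any fixed margin of the quadratic loss of the Bayes classifier with $s$ seeds. The constant does not depend on the graph, and the result holds for all interaction strengths outside a set of arbitrarily small logarithmic measure. The optimal learning curve is therefore governed by the spectrum of a correlation matrix. We also obtain guarantees for arbitrary labels, with no probabilistic model. For two labels, the algorithm runs in polynomial time.
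\end{abstract}

\section{Introduction}

The Potts model describes particles with $K$ possible states that tend to agree with their neighbors. On a graph with edge weights $A_e>0$, it gives each configuration $x$ the probability
\begin{equation}\label{eq:potts}
\mu_\beta(x)\propto\exp\Big(-\beta\sum_{e=\{i,j\}}A_e\,1_{\{x_i\ne x_j\}}\Big),
\end{equation}
where $\beta>0$ is the interaction strength. If states are read as labels, this is the basic probabilistic model of semi-supervised classification: one conditions \eqref{eq:potts} on the labels of the \emph{seeds} and computes the distribution of the label of every other node \citep{zg02,getz05}. Its most likely configuration is the minimum cut of \citet{blum01}. The conditioned model is hard to handle, as approximating its partition function is \#BIS-hard even for two labels \citep{gj07}. The intractability of the discrete field led \citet{zgl03} to replace it by a Gaussian field, whose mean is the equilibrium of a heat diffusion and is linear in the labels of the seeds. The question we study is how much must be lost in passing from the discrete field to a linear diffusion.

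Diffusion in the original graph degenerates when seeds are scarce \citep{nadler09}. Remedies include Poisson learning \citep{calder20} and the temperature centering of \citet{dlb20}, who prove consistency on a deterministic block model (see also \citealp{bdl23}). Other guarantees concern random geometric graphs \citep{bungert24} or stochastic block models \citep{ad20}. On general graphs, there are mistake bounds in terms of the cut size of the whole labeling \citep{hlp08,cgvz13,hpg15}. Under \eqref{eq:potts}, on an unweighted graph of bounded degree, this cut contains a constant fraction of the edges, so these bounds say little about learning from few seeds. Linear and optimal estimators have been compared on trees, for the label of the root. They have the same threshold for $K=2$ \citep{ekps00} but not for $K\ge5$ \citep{sly11}.

We show that, for a typical node of any graph, linearity costs only a constant factor in the number of seeds. Let the labels follow \eqref{eq:potts} and fix $\eta,\delta\in(0,1)$. For all $\beta$ outside a set of logarithmic measure at most $\delta$, a diffusion algorithm with
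$$
O\Big(\frac{\log K}{\delta\eta^3}\,s_0\Big)
$$
random seeds has a quadratic loss that exceeds by at most $\eta$ that of the best classifier with $s_0$ seeds. No assumption is made on the size, degrees, weights or geometry of the graph. The comparison with the Markov random field extends to labels that follow no model at all. We know of no earlier guarantee of this kind.

Section \ref{sec:mrf} recalls the Potts model and its random clusters. The algorithms are given in section \ref{sec:algo} and analyzed in section \ref{sec:analysis}. Section \ref{sec:example} shows that diffusion in the original graph has no such guarantee, even after centering, and section \ref{sec:conc} lists what remains open.

\section{Markov random fields on graphs}\label{sec:mrf}

This section fixes the notation and states the classical facts that we need.

\subsection{Labels and seeds}

The graph has nodes $1,\dots,n$, with $n\ge3$, and edge set $E$. The true labels form a vector $x\in\{1,\dots,K\}^n$, with $K\ge2$. By \emph{$s$ random seeds}, for a real number $0<s\le n$, we mean that each node belongs to the seed set $S$ with probability $s/n$, independently of everything else.

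Label $k$ is encoded by the centered vector $h(k)\in\mathbb R^K$, whose $l$-th entry is $1_{\{l=k\}}-1/K$. Let $H$ be the $n\times K$ matrix with rows $h(x_i)$. The \emph{loss} of an $n\times K$ matrix of scores $T$ is
$$
\ell(T)=\frac1n\|T-H\|^2,
$$
where $\|\cdot\|$ is the Frobenius norm. The \emph{error} of a classifier is the fraction of nodes that it misclassifies. The \emph{logarithmic measure} of a set of interaction strengths is its measure under $d\beta/\beta$.

\subsection{The reference classifier}

Let $S_0$ be any set of nodes, and let $X$ follow $\mu_\beta$ conditioned on $X_i=x_i$ for all $i\in S_0$. The Markov random field (MRF) classifier with seeds $S_0$ has scores
$$
F_i=\E\,h(X_i).
$$
If it draws each label according to these scores, its expected error is
$$
g=\frac1n\sum_{i=1}^n\P(X_i\ne x_i).
$$
When $x$ itself follows $\mu_\beta$, the matrix $F$ is the posterior mean of $H$. It then minimizes the expected loss, and the largest entry of each row gives the classifier of minimum expected error.

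\subsection{Random clusters}

For a set of edges $\omega\subset E$, the \emph{clusters} of $\omega$ are the connected components of the graph with nodes $1,\dots,n$ and edges $\omega$. Let $\kappa_1(\omega)$ be the number of clusters that meet $S_0$ and $\kappa_0(\omega)$ the number of those that do not. Let $\mathcal C$ be the event that no cluster contains two nodes of $S_0$ with different labels. We define three probability measures:
\begin{align*}
\phi^+(\omega)&\propto K^{\kappa_0(\omega)}\prod_{e\in\omega}(e^{\beta A_e}-1),\\
\phi(\omega)&\propto K^{\kappa_1(\omega)}\phi^+(\omega),\\
\phi^x(\omega)&\propto 1_{\mathcal C}(\omega)\,\phi^+(\omega).
\end{align*}
The measure $\phi$ is the \emph{random-cluster measure} of the graph. It depends neither on $S_0$ nor on the labels. The measure $\phi^+$ is the random-cluster measure of the graph in which $S_0$ is merged into one node.

The weight of $x$ in \eqref{eq:potts} is proportional to $\prod_{e=\{i,j\}}(1+(e^{\beta A_e}-1)1_{\{x_i=x_j\}})$. Expanding this product gives the coupling of \citet{es88}: a sample of $\mu_\beta$ is obtained by drawing $\omega$ from $\phi$ and giving independent uniform labels to its clusters. Given the labels of $S_0$, the edge set has distribution $\phi^x$, and the clusters that avoid $S_0$ keep uniform labels. Thus
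\begin{equation}\label{eq:es}
F=\E_{\phi^x}Y,\qquad\text{where}\quad Y_i(\omega)=
\begin{cases}
h(x_j)&\text{if the cluster of $i$ contains some $j\in S_0$,}\\
0&\text{otherwise.}
\end{cases}
\end{equation}

We use two further results. The FKG inequality states that two increasing functions of $\omega$ have non-negative covariance under a random-cluster measure with $K\ge1$ \citep[Theorem 3.8]{grimmett06}. The theorem of \citet{strassen65} states that if every increasing function has a mean under $\psi$ at most equal to its mean under $\psi'$, then there is a coupling of $\omega\sim\psi$ and $\omega'\sim\psi'$ with $\omega\subset\omega'$.

\section{Node classification algorithms}\label{sec:algo}

Both algorithms first build a new graph from samples of $\phi$, without looking at the labels, and then let the heat flow in that graph.

\subsection{Diffusion on a tour}

Given $\omega$, explore its clusters one after the other by depth-first search, list the nodes in order of first visit, and close the list into a cycle. We call this cycle the \emph{tour} of $\omega$. Ordering a graph in this way before classification is an idea of \citet{hlp08}, applied to random spanning trees by \citet{cgvz13}. Random clusters were used for unsupervised learning by \citet{blatt96}.

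\begin{algorithm}[ht]
\caption{Dirichlet classifier on a tour}\label{algo:tour}
\begin{algorithmic}[1]
\REQUIRE Seed set $S$ with its labels, interaction strength $\beta$.
\STATE Draw $\omega\sim\phi$ and form its tour, with unit edge weights.
\FOR{$k$ in $\{1,\dots,K\}$}
\STATE Fix the temperature $T_{ik}=1_{\{x_i=k\}}$ for $i\in S$.
\STATE Extend it to a function that is harmonic on the tour outside $S$.
\ENDFOR
\RETURN $\argmax_k T_{ik}$ for each node $i$.
\end{algorithmic}
\end{algorithm}

Temperatures are linear between consecutive seeds, so each node receives the label of its nearest seed on the tour. Ties are broken by a fair coin, and the output is arbitrary if $S$ is empty.

\subsection{Iterated diffusion}

One tour is enough when the labels can be predicted almost perfectly. Otherwise we average over $N$ tours. Each tour is cut into insulated intervals, and the temperature of each interval is replaced by its mean. The diffusion is then repeated on the residual, as in $L_2$-boosting \citep{by03}.

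\begin{algorithm}[ht]
\caption{Iterated diffusion}\label{algo:iter}
\begin{algorithmic}[1]
\REQUIRE Set $S$ of $s$ random seeds with its labels, interaction strength $\beta$, integer $N\ge1$.
\STATE $m\leftarrow\lceil s/N^2\rceil$.
\FOR{$t$ in $\{1,\dots,N\}$}
\STATE Draw $\omega_t\sim\phi$ and cut its tour into $m$ intervals whose sizes differ by at most 1.
\STATE $\Pi_t\leftarrow$ the $n\times n$ matrix that averages a vector over each interval.
\ENDFOR
\STATE $W\leftarrow(\Pi_1+\dots+\Pi_N)/N$.
\STATE $B_i\leftarrow(n/s)\,h(x_i)$ for $i\in S$, and $B_i\leftarrow0$ for $i\notin S$.
\STATE Starting from $T=0$, repeat $N$ times: $T\leftarrow T+W(B-T)$.
\RETURN the scores $T$, and the label $\argmax_kT_{ik}$ for each node $i$.
\end{algorithmic}
\end{algorithm}

The matrix $W$ is symmetric and stochastic. The output is linear in the heat sources $B$:
\begin{equation}\label{eq:linear}
T=GB,\qquad G=I-(I-W)^N.
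\end{equation}

\subsection{Time complexity}

Apart from sampling, Algorithm \ref{algo:tour} takes time $O(|E|+nK)$ and Algorithm \ref{algo:iter} takes time $O(N|E|+N^2nK)$. Only the unconditioned measure $\phi$ is sampled. For $K=2$, this can be done in polynomial time on every weighted graph, to inverse polynomial accuracy in total variation \citep{js93,rw99}. For $K\ge3$, no such sampler is known, and approximating the partition function is \#BIS-hard \citep{gj12}. The results below hold for all $K$, but we claim a polynomial running time only for $K=2$.

\section{Analysis}\label{sec:analysis}

We first couple the clusters drawn by the algorithms with those of the MRF classifier. We then treat arbitrary labels, and finally labels drawn from the Potts model.

\subsection{Coupling}

Fix the labels $x$ and the set $S_0$. Define
$$
\Delta=\E_{\phi^+}|\omega|-\E_{\phi}|\omega|,\qquad
\Delta^x=\E_{\phi^+}|\omega|-\E_{\phi^x}|\omega|,\qquad
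c=1+|S_0|+\Delta+\Delta^x.
$$
These quantities depend on $\beta$. The next two lemmas are proved in the appendix. The first says that the MRF classifier is an average of vectors that vary little along a tour, although the tour ignores the labels.

\begin{lemma}\label{lem:coupling}
We have $\Delta,\Delta^x\ge0$. Moreover, there is a coupling of $\omega\sim\phi$ and $\omega^x\sim\phi^x$ such that the number $\Gamma$ of edges $\{i,j\}$ of the tour of $\omega$ with $Y_i(\omega^x)\ne Y_j(\omega^x)$ satisfies
$$
\E\,\Gamma\le2(c-1).
$$
\end{lemma}

The second controls $c$ for most values of $\beta$, whatever the size of the graph. Let $\mathrm{cut}(S_0,x)$ be the minimum weight of a set of edges whose removal disconnects any two nodes of $S_0$ with different labels.

\begin{lemma}\label{lem:integral}
For every $b>0$,
$$
\int_0^\infty\Delta\,\frac{d\beta}{\beta}\le|S_0|\log K,\qquad
\int_0^b\Delta^x\,\frac{d\beta}{\beta}\le b\,\mathrm{cut}(S_0,x).
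$$
\end{lemma}

This lemma rests on the classical derivative formula for random-cluster measures, which also underlies the exponential steepness inequality of \citet{gp97}. It is a finite counterpart of the fact that free and wired boundary conditions on a lattice agree for almost all $\beta$ \citep[Chapter 4]{grimmett06}.

\subsection{Arbitrary labels}

\begin{theorem}\label{thm:any}
Fix any graph, labels $x$, set $S_0$ and $\beta>0$. With $s$ random seeds, the expected error of Algorithm \ref{algo:tour} is at most
\begin{equation}\label{eq:one}
2g+\frac cs,
\end{equation}
and the scores of Algorithm \ref{algo:iter} satisfy
\begin{equation}\label{eq:two}
\E\,\ell(T)\le\ell(F)+\frac3N+\frac{16N^2c}{s}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of \eqref{eq:one}]
Take the coupling of Lemma \ref{lem:coupling}, independent of $S$, and write $Y=Y(\omega^x)$. Let $d(y,y')=\frac12\|y-y'\|_1$. Then $d(H_i,H_j)=1_{\{x_i\ne x_j\}}$ and $d(Y_i,Y_j)\le1$. Also, $d(H_i,Y_i)$ is the probability that $X_i\ne x_i$ given $\omega^x$, so that $\E\sum_id(H_i,Y_i)=ng$.

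Condition on $(\omega,\omega^x)$ and number the nodes along the tour, modulo $n$. For any shift $z$, the triangle inequality gives
\begin{equation}\label{eq:shift}
\sum_i1_{\{x_i\ne x_{i+z}\}}\le2\sum_id(H_i,Y_i)+\sum_id(Y_i,Y_{i+z})\le2\sum_id(H_i,Y_i)+|z|\,\Gamma .
\end{equation}
For $|z|\le n/2$, let $\pi(z)$ be the probability that $S$ is not empty and that node $i$ copies the seed at displacement $z$. It does not depend on $i$. A displacement of size at least $j\ge1$ requires $2j-1$ given nodes to be outside $S$, so
$$
\sum_z\pi(z)|z|\le\sum_{j\ge1}(1-s/n)^{2j-1}\le\frac n{2s}.
$$
Multiply \eqref{eq:shift} by $\pi(z)/n$, sum over $z$ and take expectations. Since $S$ is empty with probability at most $e^{-s}\le1/s$, the expected error is at most $2g+\E\Gamma/(2s)+1/s\le2g+c/s$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:two}]
Each $\Pi_t$ is an orthogonal projection of rank $m$. Hence $W$ has trace $m$ and eigenvalues in $[0,1]$. The rows of $B-H$ are independent and centered, each with mean squared norm at most $n/s$. By \eqref{eq:linear},
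\begin{equation}\label{eq:biasvar}
\E\big[\|T-H\|^2\,\big|\,W\big]\le\|(I-W)^NH\|^2+\frac ns\tr(G^2).
\end{equation}
For $w\in[0,1]$ we have $0\le1-(1-w)^N\le\min(1,Nw)$. Thus $\tr(G^2)\le Nm\le s/N+N$, and the last term of \eqref{eq:biasvar} is at most $n(1/N+N/s)$.

To bound the first term, take $N$ independent copies $(\omega_t,\omega_t^x)$ of the coupling, with associated numbers $\Gamma_t$. Let
$$
Y^{(t)}=Y(\omega^x_t),\qquad \bar Y=\frac1N\sum_tY^{(t)},\qquad Z=\frac1N\sum_t\Pi_tY^{(t)},\qquad Q=(I+2NW)^{-1}H.
$$
Since $(1-w)^{2N}\le(1+2Nw)^{-1}$ on $[0,1]$,
\begin{align}
\|(I-W)^NH\|^2&\le\langle Q,H\rangle=2\langle Q,H\rangle-\|Q\|^2-2N\langle Q,WQ\rangle\nonumber\\
&=2\langle Q,H-Z\rangle-\|Q\|^2+\frac1N\sum_t\Big(2\langle\Pi_tQ,Y^{(t)}\rangle-2N\|\Pi_tQ\|^2\Big)\nonumber\\
&\le\|H-Z\|^2+\frac n{2N}.\label{eq:bias}
\end{align}
In the last step we completed the squares and used $\|Y^{(t)}\|^2\le n$.

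The matrices $\Pi_tY^{(t)}$ and $Y^{(t)}$ agree on every interval where $Y^{(t)}$ is constant. There are at most $\Gamma_t$ other intervals, each with at most $2n/m$ nodes. At each such node, the two rows differ by at most 2 in $\ell_1$ norm. Writing $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, Lemma \ref{lem:coupling} gives
$$
\E\|Z-\bar Y\|_1\le\frac{8n(c-1)}m\le\frac{8nN^2(c-1)}s.
$$
The entries of $H-Z$ and $H-\bar Y$ lie in $[-1,1]$, so $\|H-Z\|^2\le\|H-\bar Y\|^2+2\|Z-\bar Y\|_1$. Finally, the matrices $Y^{(t)}$ are independent with mean $F$ by \eqref{eq:es}, so $\E\|H-\bar Y\|^2\le\|H-F\|^2+n/N$. Together with \eqref{eq:biasvar} and \eqref{eq:bias}, this yields
$$
\E\,\ell(T)\le\ell(F)+\frac5{2N}+\frac{16N^2(c-1)+N}{s},
$$
which implies \eqref{eq:two}.
\end{proof}

Suppose that the nodes of $S_0$ have weighted degree at most $d_{\max}$. Removing their edges shows that $\mathrm{cut}(S_0,x)\le d_{\max}|S_0|$. By Lemma \ref{lem:integral} and Markov's inequality,
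$$
c\le1+|S_0|\Big(1+\frac{\log K+b\,d_{\max}}\delta\Big)
$$
for all $\beta\le b$ outside a set of logarithmic measure at most $\delta$. For such $\beta$, and whatever the labels, diffusion with $O(|S_0|)$ random seeds attains the loss of the MRF classifier with seeds $S_0$, up to any fixed margin.

\subsection{Random labels}

From now on, $x$ follows $\mu_\beta$. With $s$ random seeds, let $R^*(s)$ and $e^*(s)$ be the minimum expected loss and the minimum expected error over all classifiers that know the graph and $\beta$. Let $R_N(s)$ and $e_N(s)$ be the expected loss and error of Algorithm \ref{algo:iter}, and $e_{\rm tour}(s)$ the expected error of Algorithm \ref{algo:tour}.

Let $C$ be the correlation matrix of the labels, defined by $\E\,HH^T=(1-1/K)\,C$. Its entry $C_{ij}$ is the probability under $\phi$ that $i$ and $j$ lie in the same cluster. Denote its eigenvalues by $\lambda_1,\dots,\lambda_n>0$ and set
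$$
\Lambda(s)=\Big(1-\frac1K\Big)\frac1n\sum_{j=1}^n\frac{\tau\lambda_j}{\tau+\lambda_j},\qquad\tau=\frac ns-1.
$$
Expressions of this form are familiar from the learning curves of Gaussian fields \citep{ov98}. Our main theorem shows that $\Lambda$ also describes the discrete field, and that diffusion attains it, up to a rescaling of the number of seeds and a small additive term.

\begin{theorem}\label{thm:main}
Fix any weighted graph, $K\ge2$, $1\le s_0\le n$ and $\delta>0$, and let $M=2+(2\log K)/\delta$. For all $\beta$ outside a set of logarithmic measure at most $\delta$, all $0<s\le n$ and all $N\ge1$,
$$
R^*(s)\le\Lambda(s)\le R_N(s)\le R^*(s_0)+\frac3N+\frac{16N^2Ms_0}s
$$
and
$$
e_{\rm tour}(s)\le4e^*(s_0)+\frac{Ms_0}s.
$$
\end{theorem}

\begin{proof}
For any fixed $n\times n$ matrix $G$, the scores $GB$ have expected loss
$$
\Big(1-\frac1K\Big)\frac1n\Big(\tr\big((I-G)C(I-G)^T\big)+\tau\tr(GG^T)\Big).
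$$
This convex function of $G$ is minimal at $G=C(C+\tau I)^{-1}$, where it equals $\Lambda(s)$. The matrix $G$ in \eqref{eq:linear} is independent of the labels and the seeds. Therefore $R^*(s)\le\Lambda(s)\le R_N(s)$.

Now let $S_0$ consist of $s_0$ random seeds, and average Theorem \ref{thm:any} over $x$ and $S_0$. We have $\E\,\ell(F)=R^*(s_0)$. Let $p_i$ be the posterior distribution of $x_i$. Then
$$
\E\,g=\frac1n\sum_i\E\big(1-\|p_i\|^2\big)\le\frac2n\sum_i\E\big(1-\max_kp_i(k)\big)=2e^*(s_0).
$$
Writing $\bar c=\E\,c$, we obtain for every $\beta$
\begin{equation}\label{eq:avg}
R_N(s)\le R^*(s_0)+\frac3N+\frac{16N^2\bar c}s,\qquad e_{\rm tour}(s)\le4e^*(s_0)+\frac{\bar c}s.
\end{equation}
By the Edwards--Sokal coupling, the average of $\phi^x$ over $x\sim\mu_\beta$ is $\phi$. The average of $\Delta^x$ is thus $\Delta$, and $\bar c=1+s_0+2\,\E\Delta$. The distribution of $S_0$ does not depend on $\beta$, so Lemma \ref{lem:integral} gives
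\begin{equation}\label{eq:cbar}
\int_0^\infty(\bar c-1-s_0)\frac{d\beta}\beta\le2s_0\log K.
\end{equation}
The integrand is non-negative. By Markov's inequality, $\bar c\le Ms_0$ outside a set of logarithmic measure at most $\delta$.
\end{proof}

The choice $N=\lceil6/\eta\rceil$ and $s=32N^2Ms_0/\eta$, when this is at most $n$, gives the statement of the introduction. Now consider any sequence of graphs, with $K$ fixed and $s/s_0\to\infty$ arbitrarily slowly. Outside sets of $\beta$ of vanishing logarithmic measure, Algorithm \ref{algo:tour} has vanishing error with $s$ seeds whenever some classifier has vanishing error with $s_0$ seeds. Likewise, for $N$ growing slowly enough, $R_N(s)\le R^*(s_0)+o(1)$. The gap between linear and optimal estimation found at the root of a tree for $K\ge5$ thus disappears, for a typical node, once the number of seeds is multiplied by a large constant.

\subsection{Consequences}

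For most orders of magnitude of the number of seeds, no additional seeds are needed, and diffusion asymptotically attains the Bayes error itself.

\begin{cor}\label{cor:same}
Let $N=\lceil\log n\rceil$. There is a universal constant $a$ such that, for every weighted graph and every $b>0$,
$$
\int_b^{eb}\int_0^1\big(e_N(n^\alpha)-e^*(n^\alpha)\big)\,d\alpha\,\frac{d\beta}\beta\le a\sqrt{\frac{\log\log n+\log K}{\log n}}.
$$
\end{cor}

\begin{proof}
Let $F$ be the posterior mean given the seeds of Algorithm \ref{algo:iter}. By orthogonality, $\E\|T-F\|^2=n(R_N(s)-R^*(s))$. If $k$ maximizes $T_{ik}$, then $\max_lF_{il}-F_{ik}\le\sqrt2\,\|T_i-F_i\|$. Hence
\begin{equation}\label{eq:plug}
e_N(s)-e^*(s)\le\sqrt{2(R_N(s)-R^*(s))}.
\end{equation}
Let $\alpha_0=3\log N/\log n$. We may assume $\alpha_0<1$, as the claim is trivial otherwise. For $\alpha\ge\alpha_0$, apply \eqref{eq:avg} and \eqref{eq:cbar} with $s=n^\alpha$ and $s_0=s/N^3=n^{\alpha-\alpha_0}\ge1$:
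$$
\int_b^{eb}\big(R_N(n^\alpha)-R^*(n^{\alpha-\alpha_0})\big)\frac{d\beta}\beta\le\frac{35+32\log K}N.
$$
Since $0\le R^*\le1$, we also have, for every $\beta$,
$$
\int_{\alpha_0}^1\big(R^*(n^{\alpha-\alpha_0})-R^*(n^\alpha)\big)d\alpha\le\alpha_0.
$$
Bound the integrand of the corollary by 1 for $\alpha<\alpha_0$ and by \eqref{eq:plug} otherwise. By the Cauchy--Schwarz inequality, the double integral is at most $\alpha_0+\big(2\alpha_0+(70+64\log K)/N\big)^{1/2}$.
\end{proof}

Diffusion with random seeds also competes with active learning.

\begin{cor}\label{cor:active}
Consider any strategy that queries $q$ labels adaptively and has expected loss $R$. Under the conditions of Theorem \ref{thm:main},
$$
R_N(s)\le R+8\sqrt{\frac{\log(2K^q)}{s_0}}+\frac3N+\frac{16N^2Ms_0}s.
$$
\end{cor}

\begin{proof}
We may assume that the strategy is deterministic and that its scores lie in the convex hull of $h(1),\dots,h(K)$. It has at most $K^q$ possible outputs $f$. Given a set $S_0$ of $s_0$ random seeds, select the output that minimizes
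$$
\hat\ell(f)=\frac1{s_0}\sum_{i\in S_0}\|f_i-H_i\|^2 .
$$
Each term of the sum lies in $[0,2]$. Since $e^y\le1+y+y^2$ on $[-1,1]$, we have, given $x$,
$$
\E\exp\big(t(\hat\ell(f)-\ell(f))\big)\le\exp(4t^2/s_0)\qquad\text{for }|t|\le s_0/2.
$$
Let $L=\log(2K^q)$. If $L\le s_0$, the choice $t=\pm\sqrt{s_0L}/2$ gives $\E\max_f|\hat\ell(f)-\ell(f)|\le4\sqrt{L/s_0}$. Hence $R^*(s_0)\le R+8\sqrt{L/s_0}$, an inequality that is trivial if $L>s_0$. It remains to apply Theorem \ref{thm:main}.
\end{proof}

\section{Diffusion in the original graph}\label{sec:example}

This section shows that the usual Dirichlet classifier can need polynomially more seeds than the best classifier. With two labels, it holds the seeds at temperatures 1 and 0 and compares each equilibrium temperature to a threshold. The threshold is $1/2$ in \citet{zgl03} and the mean temperature $\bar T$ in \citet{dlb20}.

Our example is a variant of the octopus graph of \citet{hlp08}. It has two hubs $u$ and $v$, joined by an edge of weight 1. Hub $u$ carries $r^3$ leaves, and hub $v$ carries $r$ paths of $r^2$ nodes each. All other edges have weight $r^{0.1}$, and $n=2r^3+2$.

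\begin{prop}
Let $K=2$, fix $\beta>0$, and let $r\to\infty$ and $s\to\infty$ with $s\le\sqrt r$. Then $e_{\rm tour}(s)\to0$. With either threshold, the Dirichlet classifier in the original graph has expected error at least $\frac1{2(1+e^\beta)}-o(1)$.
\end{prop}

\begin{proof}
The graph is a tree, so its edges $e$ join different labels independently, with probabilities $1/(1+e^{\beta A_e})$. With high probability, the labels are constant on each half and a sample of $\phi$ contains all edges of weight $r^{0.1}$. The label then changes at most twice along the tour. The proof of \eqref{eq:one}, with $H$ in place of $Y$, bounds the conditional expected error of Algorithm \ref{algo:tour} by $2/s$.

The halves have different labels with probability $1/(1+e^\beta)$. By symmetry, assume that the half of $u$ is hot. With high probability, neither hub is a seed, some leaf of $u$ is a seed, the paths contain no seed within distance $r^{1.4}$ of $v$, and the number $t$ of paths containing a seed satisfies $1\le t=o(r)$.

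The heat flow from $v$ into the paths is at most $t\,r^{0.1}/r^{1.4}$. It comes from the hot seeds through a resistance of at most 2, so $1-T_v\le2t\,r^{-1.3}$. Each path with a seed has mean temperature at most $1/2$, so $1-\bar T\ge tr^2/(2n)\ge t/(5r)$. For large $r$, the temperature $T_v$ exceeds both $1/2$ and $\bar T$. The $r-t$ paths without seeds are at temperature $T_v$ and are all misclassified. They contain a fraction $1/2-o(1)$ of the nodes.
\end{proof}

\section{Conclusion}\label{sec:conc}

On every graph, diffusion along random clusters matches the Markov random field classifier, up to any fixed margin, with a constant factor more seeds. Under the Potts model, this makes it competitive with every classifier and ties the optimal learning curve to the spectrum of the correlation matrix.

Three questions remain open. Theorem \ref{thm:main} excludes a small set of interaction strengths, which may contain the critical points of the model, and we do not know whether this is necessary. For $K\ge3$, we do not know whether the same guarantee can be reached in polynomial time. Finally, we have not determined the best dependence on the margin $\eta$.

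\begin{thebibliography}{99}\small

\bibitem[Avrachenkov and Dreveton(2020)]{ad20} K.~Avrachenkov and M.~Dreveton. Almost exact recovery in noisy semi-supervised learning. arXiv:2007.14717, 2020.

\bibitem[Blatt et~al.(1996)]{blatt96} M.~Blatt, S.~Wiseman, and E.~Domany. Superparamagnetic clustering of data. \emph{Physical Review Letters}, 76, 1996.

\bibitem[Blum and Chawla(2001)]{blum01} A.~Blum and S.~Chawla. Learning from labeled and unlabeled data using graph mincuts. In \emph{ICML}, 2001.

\bibitem[Bonald and de~Lara(2023)]{bdl23} T.~Bonald and N.~de~Lara. A consistent diffusion-based algorithm for semi-supervised graph learning. arXiv:2311.07627, 2023.

\bibitem[B\"uhlmann and Yu(2003)]{by03} P.~B\"uhlmann and B.~Yu. Boosting with the $L_2$ loss: regression and classification. \emph{Journal of the American Statistical Association}, 98, 2003.

\bibitem[Bungert et~al.(2024)]{bungert24} L.~Bungert, J.~Calder, M.~Mihailescu, K.~Houssou, and A.~Yuan. Convergence rates for Poisson learning to a Poisson equation with measure data. arXiv:2407.06783, 2024.

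\bibitem[Calder et~al.(2020)]{calder20} J.~Calder, B.~Cook, M.~Thorpe, and D.~Slep\v{c}ev. Poisson learning: graph based semi-supervised learning at very low label rates. In \emph{ICML}, 2020.

\bibitem[Cesa-Bianchi et~al.(2013)]{cgvz13} N.~Cesa-Bianchi, C.~Gentile, F.~Vitale, and G.~Zappella. Random spanning trees and the prediction of weighted graphs. \emph{Journal of Machine Learning Research}, 14, 2013.

\bibitem[de~Lara and Bonald(2020)]{dlb20} N.~de~Lara and T.~Bonald. A consistent diffusion-based algorithm for semi-supervised classification on graphs. arXiv:2008.11944, 2020.

\bibitem[Edwards and Sokal(1988)]{es88} R.~Edwards and A.~Sokal. Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm. \emph{Physical Review D}, 38, 1988.

\bibitem[Evans et~al.(2000)]{ekps00} W.~Evans, C.~Kenyon, Y.~Peres, and L.~Schulman. Broadcasting on trees and the Ising model. \emph{Annals of Applied Probability}, 10, 2000.

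\bibitem[Getz et~al.(2005)]{getz05} G.~Getz, N.~Shental, and E.~Domany. Semi-supervised learning: a statistical physics approach. In \emph{ICML Workshop on Learning with Partially Classified Training Data}, 2005.

\bibitem[Goldberg and Jerrum(2007)]{gj07} L.~A. Goldberg and M.~Jerrum. The complexity of ferromagnetic Ising with local fields. \emph{Combinatorics, Probability and Computing}, 16, 2007.

\bibitem[Goldberg and Jerrum(2012)]{gj12} L.~A. Goldberg and M.~Jerrum. Approximating the partition function of the ferromagnetic Potts model. \emph{Journal of the ACM}, 59, 2012.

\bibitem[Grimmett(2006)]{grimmett06} G.~Grimmett. \emph{The Random-Cluster Model}. Springer, 2006.

\bibitem[Grimmett and Piza(1997)]{gp97} G.~Grimmett and M.~Piza. Decay of correlations in random-cluster models. \emph{Communications in Mathematical Physics}, 189, 1997.

\bibitem[Herbster et~al.(2008)]{hlp08} M.~Herbster, G.~Lever, and M.~Pontil. Online prediction on large diameter graphs. In \emph{NIPS}, 2008.

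\bibitem[Herbster et~al.(2015)]{hpg15} M.~Herbster, S.~Pasteris, and S.~Ghosh. Online prediction at the limit of zero temperature. In \emph{NIPS}, 2015.

\bibitem[Jerrum and Sinclair(1993)]{js93} M.~Jerrum and A.~Sinclair. Polynomial-time approximation algorithms for the Ising model. \emph{SIAM Journal on Computing}, 22, 1993.

\bibitem[Nadler et~al.(2009)]{nadler09} B.~Nadler, N.~Srebro, and X.~Zhou. Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data. In \emph{NIPS}, 2009.

\bibitem[Opper and Vivarelli(1998)]{ov98} M.~Opper and F.~Vivarelli. General bounds on Bayes errors for regression with Gaussian processes. In \emph{NIPS}, 1998.

\bibitem[Randall and Wilson(1999)]{rw99} D.~Randall and D.~Wilson. Sampling spin configurations of an Ising system. In \emph{SODA}, 1999.

\bibitem[Sly(2011)]{sly11} A.~Sly. Reconstruction for the Potts model. \emph{Annals of Probability}, 39, 2011.

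\bibitem[Strassen(1965)]{strassen65} V.~Strassen. The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics}, 36, 1965.

\bibitem[Zhu and Ghahramani(2002)]{zg02} X.~Zhu and Z.~Ghahramani. Towards semi-supervised classification with Markov random fields. Technical report, Carnegie Mellon University, 2002.

\bibitem[Zhu et~al.(2003)]{zgl03} X.~Zhu, Z.~Ghahramani, and J.~Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. In \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section*{Appendix: Proofs of Lemmas \ref{lem:coupling} and \ref{lem:integral}}

Both $\phi$ and $\phi^x$ have the form $\psi\propto f\phi^+$, where $f$ is a non-negative, decreasing function of $\omega$ that does not depend on $\beta$. Indeed, $f=K^{\kappa_1}$ for $\phi$ and $f=1_{\mathcal C}$ for $\phi^x$. By the FKG inequality, every increasing function has a mean under $\psi$ at most equal to its mean under $\phi^+$. In particular,
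\begin{equation}\label{eq:dom}
\psi(e\in\omega)\le\phi^+(e\in\omega)\qquad\text{for all }e\in E.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:coupling}]
Apply Strassen's theorem to $\phi$ and to $\phi^x$, and join the two couplings along their common marginal $\phi^+$. This gives $\omega\sim\phi$, $\omega^x\sim\phi^x$ and $\omega^+\sim\phi^+$ with $\omega\subset\omega^+$ and $\omega^x\subset\omega^+$. Then
$$
\E|\omega^+\setminus\omega|=\Delta,\qquad\E|\omega^+\setminus\omega^x|=\Delta^x,
$$
so both quantities are non-negative. Write $Y=Y(\omega^x)$. We count two kinds of tour edges across which $Y$ changes.

First consider those joining different clusters of $\omega$. Let $U$ be the union of the clusters of $\omega^+$ that meet $S_0$. Since $\omega^x\subset\omega^+$, we have $Y_i=0$ outside $U$. Each such tour edge therefore has an end in $U$. The set $U$ consists of at most $|S_0|$ clusters of $\omega^+$, hence of at most $|S_0|+|\omega^+\setminus\omega|$ clusters of $\omega$. Each of these is an interval of the tour, which at most two tour edges leave. There are thus at most $2|S_0|+2|\omega^+\setminus\omega|$ changes of the first kind.

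Next consider tour edges $\{i,j\}$ inside a cluster of $\omega$. Associate with each of them the path from $i$ to $j$ in the search tree. Depth-first search crosses every tree edge twice, so each edge of $\omega$ lies on at most two of these paths. Since $Y$ is constant on the clusters of $\omega^x$, a path with $Y_i\ne Y_j$ must use an edge of $\omega\setminus\omega^x\subset\omega^+\setminus\omega^x$. There are thus at most $2|\omega^+\setminus\omega^x|$ changes of the second kind.

Taking expectations gives $\E\Gamma\le2(|S_0|+\Delta+\Delta^x)=2(c-1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:integral}]
Let $V(\beta)=-\log\E_{\phi^+}f$. The derivative of $\log(e^{\beta A_e}-1)$ with respect to $\beta$ is $A_e/(1-e^{-\beta A_e})$. Differentiating the finite sums that define $V$ gives
$$
\beta V'(\beta)=\sum_{e\in E}\frac{\beta A_e}{1-e^{-\beta A_e}}\big(\phi^+(e\in\omega)-\psi(e\in\omega)\big)\ge\E_{\phi^+}|\omega|-\E_\psi|\omega|,
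$$
by \eqref{eq:dom} and the inequality $y\ge1-e^{-y}$. As $\beta\to0$, the measure $\phi^+$ concentrates on the empty set. Hence
$$
\int_0^b\big(\E_{\phi^+}|\omega|-\E_\psi|\omega|\big)\frac{d\beta}\beta\le V(b)+\log f(\emptyset).
$$

For $f=K^{\kappa_1}$, we have $V(b)\le0$ and $f(\emptyset)=K^{|S_0|}$. Letting $b\to\infty$ gives the first inequality.

For $f=1_{\mathcal C}$, we have $f(\emptyset)=1$. Adding an edge never increases $\kappa_0$. Under $\phi^+$ at $\beta=b$, each edge $e$ is therefore absent with probability at least $e^{-bA_e}$, whatever the state of the other edges. The event $\mathcal C$ holds as soon as all edges of a minimum separating set are absent. Thus $V(b)\le b\,\mathrm{cut}(S_0,x)$, which gives the second inequality.
\end{proof}

\end{document}
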